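# Training cost of fusing independent detectors: an energy characterization up to constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fusion of $N$ binary detectors that are independent given one of two equally likely hypotheses. Their distributions are unknown, except that the vector $\theta$ of detection probabilities minus false-alarm probabilities lies in a given set $\Theta$. The worst-case error of the best trained fuser is governed by the quantity
$$S(\lambda)=\inf_\pi \lambda^{-1}\ln E\,e^{\lambda\langle\theta,\theta'\rangle},$$
where $\theta,\theta'$ are independent draws from a distribution $\pi$ on $\Theta$. For every $\Theta$, a weighted vote trained on $3l$ examples per hypothesis has error at most $\exp[-S(l/40)/320]$. If $|\theta_i|\le1-\kappa$ throughout $\Theta$, with $0<\kappa\le1/2$, then every fuser trained on $l$ examples per hypothesis has worst-case error at least $\exp\{-[2+6S(6l)]/\kappa\}$. The constants do not depend on $N$, and no convexity, symmetry or sparsity of $\Theta$ is needed. The main step shows that the second-moment method gives the right sample size, up to a universal factor, for testing fair coins against any set of product distributions. The results also hold for Gaussian sensors with identity covariance. We make no claim of computational efficiency.

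*Subject terms:* distributed decision fusion; sample size lower bounds; minimax classification; second-moment method; weighted vote.

## 1 Introduction

The optimal fuser of independent detectors with known error probabilities is a weighted vote [2]. Rao and Iyengar [1] considered the case in which a training sample replaces these probabilities. They argued that a fusion rule can be learned more cheaply than the distributions behind it, gave sufficient sample sizes for three methods, and proposed lower bounds as a topic for future work.

The sample size depends on what else is known. A designer may know that only the detectors near a target respond to it, that the useful detectors lie along a path, or that all are useful but have unknown polarity. Each such statement specifies a set of possible systems. In this paper we obtain upper and lower bounds in terms of a single quantity, for an arbitrary set of possible detector qualities.

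Let the hypothesis $h\in\{-1,1\}$ be uniformly distributed. For $a\in[-1,1]^N$, let $P_a$ be the product distribution on $\{-1,1\}^N$ with mean $a$. A *system* is a pair $(a^+,a^-)$, and its decision vector $y$ has distribution $P_{a^\pm}$ when $h=\pm1$. Its *quality vector* is
$$\theta=(a^+-a^-)/2 .$$
Thus $\theta_i$ is the detection probability of detector $i$ minus its false-alarm probability. The system is *symmetric* if $a^\pm=\pm\theta$, as in the example of Ref. 1.

We are told only that $\theta$ belongs to a nonempty set $\Theta\subseteq[-1,1]^N$. The fuser receives $l$ independent training vectors under each hypothesis. It then receives $m$ new independent vectors under an unknown $h$, which it must decide. The usual fusion problem has $m=1$. Define
$$R(l,m)=\inf_{\hat h}\ \sup_{(a^+,a^-):\,\theta\in\Theta}P[\hat h\ne h],$$
where $\hat h$ may be randomized and the probability includes the training sample. This is the total error, whereas Ref. 1 considers the excess over the Bayes error. By Hoeffding's inequality, the two differ by at most $\epsilon$ when $\|\theta\|^2\ge2\ln(1/\epsilon)$ throughout $\Theta$.

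For a finitely supported distribution $\pi$ on $\Theta$ and $\lambda>0$, define the *energy* of $\pi$ and its normalized infimum by
$$\mathcal E_\pi(\lambda)=\ln\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')e^{\lambda\langle\theta,\theta'\rangle},\qquad S(\lambda)=\inf_\pi\frac{\mathcal E_\pi(\lambda)}{\lambda}.\tag{1}$$
Our main result is that, for $1\le m\le l$,
$$R(3l,m)\le e^{-mS(l/40)/320},\qquad R(l,m)\ge e^{-[2+6mS(6l)]/\kappa}.\tag{2}$$
The first bound holds for every $\Theta$. The second requires $\Theta\subseteq[-1+\kappa,1-\kappa]^N$ with $0<\kappa\le1/2$. Some such condition is necessary, because one detector known to be perfect gives zero error.

The function $S$ increases from the squared distance between the origin and the convex hull of $\Theta$ to $\inf_\Theta\|\theta\|^2$. The first value is the figure of merit of robust detection without training [3], and the second corresponds to known distributions. Equation (2) describes how training moves a system from one to the other.

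Finite-sample bounds for empirically weighted votes are given in Ref. 4. Yang [5] expresses classification rates through metric entropy, under conditions that make classification as hard as estimation. Sharp classification boundaries are known for sparse Gaussian means [6, 7]. The trade-off between $l$ and $m$ was studied by Gerber and Polyanskiy [8]. The closest work is that of Jia and Polyanskiy [9], who determine this trade-off for Gaussian means in $\ell_p$ bodies and give lower bounds for orthosymmetric convex sets. They point out that even the simpler problem of testing against a known null lacks a general characterization.

The expression inside Eq. (1) is classical. It is the second moment used in Ingster's method for proving that a test is impossible [10], and it is applied to combinatorial sets in Ref. 11. Matching tests have been constructed class by class. To our knowledge, the general converse proved here and its consequence for trained classifiers are new. They are similar in spirit to results in which a moment calculation locates the threshold of every monotone property up to a logarithm [12].

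Section 2 proves the converse, the two bounds in Eq. (2), and their Gaussian versions. Section 3 gives examples.

## 2 Fusion Rule Estimation

We first solve an auxiliary testing problem and then convert its solution into a fuser.

Throughout, $D$ denotes relative entropy and $I$ denotes mutual information, both in nats. We write $P_0$ for the uniform distribution on a cube of any dimension, and $E_0$ for expectation under it. The likelihood ratio of $P_a$ to $P_0$ is $L_a(x)=\prod_k(1+a_kx_k)$. For $n$ independent vectors we write $P_\theta^n$ and $L_\theta^{(n)}$, and we denote their mixtures under $\pi$ by $P_\pi^n$ and $L_\pi^{(n)}$. All priors are finitely supported.

We use two elementary facts. First,
$$E_0\big[L_\theta^{(n)}L_{\theta'}^{(n)}\big]=\prod_i(1+\theta_i\theta_i')^n\le e^{n\langle\theta,\theta'\rangle}.\tag{3}$$
Second, Jensen's inequality shows that $\mathcal E_\pi(\lambda)/\lambda$ is nondecreasing in $\lambda$ and is at least $\|E_\pi\theta\|^2$. Hence $S$ is nonnegative and nondecreasing.

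### 2.1 *Converse to the Second-Moment Method*

Suppose that noisy observations of a random vector look like fair coins. The following lemma says that two copies of this vector cannot be made to align unless they share much information.

Let $u$ take finitely many values in $[-1,1]^d$, and let $X\in\{-1,1\}^d$ be jointly distributed with it. Define the *cost* of $(u,X)$ as $b_1+b_0$, where
$$b_1=E\,D(P_{X|u}\|P_u),\qquad b_0=D(P_X\|P_0).$$
Here $P_{X|u}$ and $P_X$ are the conditional and marginal distributions of $X$, while $P_u$ is the product distribution with mean $u$.

**Lemma 2.1** Suppose that $(u,X)$ has cost at most $b$. Let $(u,u')$ be any coupling of two copies of $u$ with $I(u;u')\le s$. Then
$$E\sum_{k=1}^d\Big(u_ku_k'-\tfrac13u_k^2u_k'^2\Big)\le40(b+s).$$

*Proof.* Given $(u,u')$, draw $X$ and $X'$ independently, so that $(u,X)$ and $(u',X')$ each have the given joint distribution. By data processing, $I(X;X')\le s$.

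Form $Y$ by the following rule, applied independently in each coordinate. Take $Y_k=X_k$ with probability $1/4$, take $Y_k=X_k'$ with probability $1/4$, and otherwise toss a fair coin. Put
$$\alpha=u/4,\qquad\beta=u'/4,\qquad\gamma=\alpha+\beta .$$
This channel maps $P_u\otimes P_{u'}$ to $P_\gamma$, and it maps $P_0\otimes P_0$ to $P_0$. Data processing therefore gives
$$\Delta:=E\,D(P_{Y|u,u'}\|P_\gamma)\le2b_1,$$
$$J:=D(P_Y\|P_0)\le 2b_0+I(X;X')\le2b_0+s .$$

Next,
$$I(u;Y)+J=E\,D(P_{Y|u}\|P_\alpha)+E\ln L_\alpha(Y)\ge E\ln L_\alpha(Y).$$
In the same way,
$$I(u';Y)+J\ge E\ln L_\beta(Y),\qquad I(u,u';Y)+J=\Delta+E\ln L_\gamma(Y).$$
Since $I(u';Y)\le s+I(u';Y\mid u)$, we have $I(u;Y)+I(u';Y)\le I(u,u';Y)+s$. Combining these relations yields
$$E\ln\frac{L_\alpha(Y)L_\beta(Y)}{L_\gamma(Y)}\le s+J+\Delta\le2(b+s).\tag{4}$$

We now bound the left side from below. The ratio equals $\prod_k(1+z_k)$, where
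$$z_k=\frac{\alpha_k\beta_k}{1+\gamma_kY_k}.$$
Because $|\gamma_k|\le1/2$, we have $|z_k|\le2|\alpha_k\beta_k|\le1/8$. Hence $\ln(1+z_k)\ge z_k-4\alpha_k^2\beta_k^2$.

Write $E[Y_k\mid u,u']=\gamma_k+e_k$. Then
$$E[z_k\mid u,u']=\alpha_k\beta_k\Big(1-\frac{\gamma_ke_k}{1-\gamma_k^2}\Big)\ge\alpha_k\beta_k-\tfrac23|\alpha_k\beta_ke_k|\ge\alpha_k\beta_k-\alpha_k^2\beta_k^2-\tfrac19e_k^2 .$$
Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality thus gives $E\sum_ke_k^2\le2\Delta\le4b$. Substitution into Eq. (4) shows that
$$E\sum_k(\alpha_k\beta_k-5\alpha_k^2\beta_k^2)\le2(b+s)+\tfrac49b\le\tfrac52(b+s).$$
Multiply by 16 and use $5/16\le1/3$. □

Define the Hellinger affinity
$$A_n(\pi)=\sum_x\sqrt{P_\pi^n(x)P_0(x)} .$$
Let $T(n)$ be the minimax sum of the two error probabilities for testing $P_0$ against $\{P_\theta^n:\theta\in\Theta\}$.

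**Theorem 2.1** For every nonempty $\Theta\subseteq[-1,1]^N$, every even $n\ge2$ and every prior $\pi$ on $\Theta$,
$$A_n(\pi)\le e^{-nS(n/80)/160}.\tag{5}$$
Moreover,
$$\tfrac12e^{-nS(n)}\le T(n)\le e^{-nS(n/80)/160}.\tag{6}$$

*Proof.* We construct a pair of small cost, apply Lemma 2.1 to it, and then choose the coupling.

Put $A=A_n(\pi)$, $b=-2\ln A$ and $Q=\sqrt{P_\pi^nP_0}/A$. Then
$$D(Q\|P_\pi^n)+D(Q\|P_0)=b .$$
Draw the $n\times N$ array $X$ from $Q$, and draw $\theta$ from the posterior $\pi(\theta)P_\theta^n(X)/P_\pi^n(X)$. This joint distribution has relative entropy $D(Q\|P_\pi^n)$ with respect to $\pi(\theta)P_\theta^n(x)$. By the chain rule,
$$E\,D(P_{X|\theta}\|P_\theta^n)\le D(Q\|P_\pi^n).$$
Thus $n$ repetitions of $\theta$, paired with $X$, have cost at most $b$.

Let $\theta^2$ denote the coordinatewise square of $\theta$. Multiplying the rows of $X$ in pairs maps $P_\theta^n$ to $P_{\theta^2}^{n/2}$ and preserves uniformity. By data processing and convexity of $D$, the pair formed by $n/2$ repetitions of $\theta^2$ and the multiplied array also has cost at most $b$.

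Let $\mu$ be the distribution of $\theta$ in this construction. Take any coupling $(\theta,\theta')$ with both marginals $\mu$, and put $s=I(\theta;\theta')$. Lemma 2.1, applied to the two pairs, gives
$$nE\langle\theta,\theta'\rangle-\tfrac n3E\langle\theta^2,\theta'^2\rangle\le40(b+s),$$
$$\tfrac n3E\langle\theta^2,\theta'^2\rangle\le40(b+s).$$
The second line uses $t-t^2/3\ge2t/3$ for $t\in[0,1]$. Adding the lines and putting $\lambda=n/80$, we obtain
$$\lambda E\langle\theta,\theta'\rangle-I(\theta;\theta')\le b.\tag{7}$$

We choose the coupling by symmetric matrix scaling [13]; the variational form used here is familiar from entropic optimal transport [14]. Put $K(\theta,\theta')=e^{\lambda\langle\theta,\theta'\rangle}$. Over positive functions $g$ on the support of $\mu$, minimize
$$\tfrac12\sum_{\theta,\theta'}g(\theta)g(\theta')K(\theta,\theta')-\sum_\theta\mu(\theta)\ln g(\theta).$$
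This expression tends to infinity if any value of $g$ tends to zero or infinity, so a minimizer exists. Its first-order conditions say that $g(\theta)g(\theta')K(\theta,\theta')$ is a coupling with both marginals $\mu$.

Let $G=\sum_\theta g(\theta)$. For this coupling, the left side of Eq. (7) equals
$$2\sum_\theta\mu(\theta)\ln\frac{\mu(\theta)}{g(\theta)}=2D(\mu\|g/G)-2\ln G\ge-2\ln G .$$
The coupling has total mass one, so $-2\ln G=\mathcal E_{g/G}(\lambda)\ge\lambda S(\lambda)$. Thus $b\ge\lambda S(\lambda)$, which is Eq. (5).

By the minimax theorem, $T(n)=\sup_\pi\sum_x\min\{P_\pi^n(x),P_0(x)\}$. The sum lies between $A_n(\pi)^2/2$ and $A_n(\pi)$. Hölder's inequality and Eq. (3) give
$$A_n(\pi)^2\ge1/E_0\big[(L_\pi^{(n)})^2\big]\ge e^{-\mathcal E_\pi(n)}.$$
Both bounds in Eq. (6) follow. □

In particular, put $\lambda_0=\inf\{\lambda>0:\lambda S(\lambda)\ge1\}$. The least $n$ with $T(n)\le1/6$ lies between $\lambda_0$ and $320\lambda_0+2$. A best choice of prior in the second-moment method therefore always gives the correct order of the sample size.

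### 2.2 *Weighted Vote*

The test of Theorem 2.1 detects that some detectors are informative, but it need not identify them. To obtain weights, we factor its likelihood ratio into successive predictions and average these. The choice of a least favorable mixture follows Le Cam [15], and the averaging is adapted from predictive density estimation [16].

Replacing $\Theta$ by its closure leaves $S$ unchanged, so assume that $\Theta$ is closed. Let $n=2l$. The convex hull of $\{P_\theta^n\}$ is compact, so some prior $\pi^\circ$ maximizes $A_n$. Given $3l$ training pairs $(y_t^+,y_t^-)$, construct the fuser as follows.

1. For each $t\le n$ and $i\le N$, independently set $X_{ti}$ equal to $y_{ti}^+$ or $-y_{ti}^-$ with equal probability. The array $X$ has distribution $P_\theta^n$.
2. Order the entries of $X$ lexicographically. Let $p_{ti}$ be the conditional mean of $X_{ti}$ given the earlier entries, computed under $P_{\pi^\circ}^n$. Put
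$$w_{ti}=\frac{\sqrt{1+p_{ti}}-\sqrt{1-p_{ti}}}2,\qquad v_i=\frac1n\sum_{t=1}^nw_{ti}.$$
3. Let $\bar c$ be the average of the $2l$ unused training vectors, and let $\bar y$ be the average of the $m$ new vectors. Output the sign of $\langle v,\bar y-\bar c\rangle$.

**Theorem 2.2** Let $\Theta\subseteq[-1,1]^N$ be nonempty and let $1\le m\le l$. For every system with $\theta\in\Theta$, and under either hypothesis, this fuser has error probability at most
$$e^{-mS(l/40)/320}.$$

*Proof.* Write $L=L_{\pi^\circ}^{(n)}$ and $A=A_n(\pi^\circ)$, and fix $\theta\in\Theta$. The right derivative of $A_n[(1-\tau)\pi^\circ+\tau\delta_\theta]$ at $\tau=0$ is nonpositive. It would be $+\infty$ if $P_\theta^n[L=0]>0$. Hence $L>0$ almost surely under $P_\theta^n$, so the weights are well defined. Evaluating the derivative gives
$$E_\theta L^{-1/2}\le A.\tag{8}$$

We have $L=\prod_{t,i}(1+p_{ti}X_{ti})$ and
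$$\sqrt{1+p_{ti}X_{ti}}=\sqrt{1-w_{ti}^2}+w_{ti}X_{ti}.$$
Under $P_\theta^n$, the mean of this factor given the earlier entries is
$$\sqrt{1-w_{ti}^2}+w_{ti}\theta_i\le\exp(w_{ti}\theta_i-w_{ti}^2/2).$$
Put $U=\sum_{t,i}(w_{ti}\theta_i-w_{ti}^2/2)$. Successive conditioning shows that $E_\theta[\sqrt L\,e^{-U}]\le1$.

Let $V=\langle v,\theta\rangle-\|v\|^2/2$. Convexity of the square gives $U\le nV=2lV$. By the Cauchy–Schwarz inequality and Eqs. (8) and (5),
$$E_\theta e^{-lV}\le E_\theta e^{-U/2}\le\big(E_\theta[\sqrt L\,e^{-U}]\big)^{1/2}\big(E_\theta L^{-1/2}\big)^{1/2}\le e^{-lS(l/40)/160}.\tag{9}$$

Now condition on $v$ and $h$. The variable $h\langle v,\bar y-\bar c\rangle$ has mean $\langle v,\theta\rangle$. By Hoeffding's lemma, it is sub-Gaussian with variance parameter
$$\|v\|^2\Big(\frac1m+\frac1{2l}\Big)\le\frac{2\|v\|^2}m .$$
The Chernoff bound with parameter $m/2$ shows that it is nonpositive with probability at most $e^{-mV/2}$. Finally, Jensen's inequality and Eq. (9) give
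$$E_\theta e^{-mV/2}\le\big(E_\theta e^{-lV}\big)^{m/(2l)}\le e^{-mS(l/40)/320}.\qquad\square$$

Once trained, this fuser is a single threshold unit. Computing $\pi^\circ$ and the weights may, however, be expensive.

### 2.3 *Lower Bounds on the Sample Size*

We use Borell's reverse hypercontractive inequality [17] in the two-function form of Ref. 18. Let $Z$ be uniform on a discrete cube, and obtain $Z'$ by flipping each coordinate independently with probability $\kappa/2$, where $0<\kappa<1$. Then all nonnegative functions $f,g$ satisfy
$$E[f(Z)g(Z')]\ge(E_0f^\kappa)^{1/\kappa}(E_0g^\kappa)^{1/\kappa}.\tag{10}$$

**Theorem 2.3** For every nonempty $\Theta\subseteq[-1,1]^N$ and $1\le m\le l$,
$$R(l,m)\ge\tfrac12-\sqrt{mS(6l)}.\tag{11}$$
If $\Theta\subseteq[-1+\kappa,1-\kappa]^N$ with $0<\kappa\le1/2$, then also
$$R(l,m)\ge e^{-[2+6mS(6l)]/\kappa}.\tag{12}$$
Both bounds hold even when the system is known to be symmetric.

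*Proof.* Fix a prior $\pi$ and put $\sigma=\mathcal E_\pi(6l)/(6l)$. Draw $\theta$ from $\pi$ and use the symmetric system $(\theta,-\theta)$. It suffices to prove both bounds for the Bayes error, with $\sigma$ in place of $S(6l)$.

After multiplication by their labels, the training vectors form an array $X$ with distribution $P_\theta^{2l}$. Let $\rho$ be the posterior of $\theta$ given $X$. We first bound its average energy. Write $L=L_\pi^{(2l)}$ and
$$H(x)=\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')e^{4l\langle\theta,\theta'\rangle}L_\theta^{(2l)}(x)L_{\theta'}^{(2l)}(x).$$
Then $\mathcal E_\rho(4l)=\ln(H/L^2)$. Since $E\ln L=D(P_\pi^{2l}\|P_0)\ge0$, Jensen's inequality and Eq. (3) give
$$E\,\mathcal E_\rho(4l)\le E\ln(H/L)\le\ln E_0H\le\mathcal E_\pi(6l).$$
Consequently,
$$E\,\mathcal E_\rho(\lambda)\le\tfrac32\lambda\sigma\qquad\text{for }0<\lambda\le4l.\tag{13}$$

Given $X$ and $h=\pm1$, the new vectors have distribution $Q^\pm=\sum_\theta\rho(\theta)P_{\pm\theta}^m$. Equation (3) and Jensen's inequality give $D(Q^\pm\|P_0)\le\mathcal E_\rho(m)$. By Pinsker's inequality and the triangle inequality, the conditional Bayes error is at least
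$$\tfrac12-\sqrt{\mathcal E_\rho(m)/2}.$$
Averaging and using Eq. (13) proves Eq. (11).

For Eq. (12), put $r=1-\kappa\ge1/2$. Let $f$ be the likelihood ratio of $\sum_\theta\rho(\theta)P_{\theta/r}^m$ to $P_0$. Then
$$E_0f=1,\qquad E_0f^2\le e^{\mathcal E_\rho(m/r^2)}\le e^{\mathcal E_\rho(4m)}.$$
Hölder's inequality gives
$$E_0f^\kappa\ge(E_0f^2)^{-(1-\kappa)}\ge e^{-\mathcal E_\rho(4m)}.$$
The flips in Eq. (10) multiply every mean by $r$, so $Q^+(B)=E[f(Z)1_B(Z')]$. Every set $B$ with $P_0(B)\ge1/2$ therefore satisfies
$$Q^+(B)\ge2^{-1/\kappa}e^{-\mathcal E_\rho(4m)/\kappa}.$$
The same bound holds for $Q^-$.

One of the two decision regions of the Bayes rule has $P_0$-measure at least $1/2$. The conditional Bayes error is thus at least half of the last bound. By Jensen's inequality and Eq. (13), its average is at least
$$2^{-1-1/\kappa}e^{-6m\sigma/\kappa}\ge e^{-(2+6m\sigma)/\kappa}.\qquad\square$$

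We can restate these results as sample sizes. Let $l(\epsilon)$ be the least $l\ge1$ with $R(l,1)\le\epsilon$, and let $\Lambda(t)=\inf\{\lambda>0:S(\lambda)\ge t\}$. Each is infinite if the corresponding set is empty.

**Corollary 2.1** If $\Theta\subseteq[-1+\kappa,1-\kappa]^N$, $0<\kappa\le1/2$ and $0<\epsilon<1$, then
$$\frac16\,\Lambda\!\left(\frac{\kappa\ln(1/\epsilon)-2}6\right)\le l(\epsilon)\le120\,\Lambda\big(320\ln(1/\epsilon)\big)+3 .$$

*Proof.* The first inequality follows from Eq. (12). For the second, apply Theorem 2.2 with $l=\lfloor40\Lambda(320\ln(1/\epsilon))\rfloor+1$. □

For fixed $\kappa$ and small $\epsilon$, the two sides differ only by a constant factor in the sample size and a fixed power of $\epsilon$. Within this tolerance, no neural network, nearest-neighbor rule or other fuser has a better worst-case guarantee than a suitably trained weighted vote.

### 2.4 *Gaussian Sensors*

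Suppose now that the sensors report real vectors with distribution $\mathcal N(a^\pm,I_N)$, and that $(a^+-a^-)/2$ lies in a nonempty set $\Theta\subseteq\mathbb R^N$. Define $R$, $T$ and $S$ as before, with $\mathcal N(a,I_N)$ in place of $P_a$.

**Theorem 2.4** For Gaussian sensors and every such $\Theta$, Eq. (6) holds for even $n\ge2$. For $1\le m\le l$, Eqs. (2) and (11) hold with $\kappa=1/2$. The lower bounds hold even for symmetric systems.

*Proof.* Fix a finitely supported prior on systems. Replace sensor $i$ by $K$ binary detectors with means $a_i^\pm/\sqrt K$. For large $K$ all these means lie in $[-1/2,1/2]$. The inner products between quality vectors are unchanged.

For fair signs $Y_j$,
$$\ln\prod_{j=1}^K\Big(1+\frac{aY_j}{\sqrt K}\Big)=\frac a{\sqrt K}\sum_jY_j-\frac{a^2}2+o(1).$$
By the central limit theorem, the finitely many likelihood ratios of the complete data converge jointly in distribution, under zero means, to their Gaussian counterparts. Their second moments are bounded by Eq. (3). Each Bayes error is the expectation under zero means of the minimum of two linear combinations of these ratios and the constant one. The binary Bayes errors therefore converge to the Gaussian ones.

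Restricting $\Theta$ to a subset can only increase $S$, so the upper bounds hold for every such prior. The lower bounds were proved for an arbitrary fixed prior, and they also pass to the limit. For a dominated family, the minimax error of a test is the supremum of the Bayes errors over finitely supported priors [15]. This completes the proof. □

For example, let $C\subseteq\mathbb R^N$ be convex with $C=-C$. Suppose that $a^+,a^-\in C$ and $\|a^+-a^-\|\ge2\epsilon$. The quality vectors then form the set $\Theta=\{\theta\in C:\|\theta\|\ge\epsilon\}$, and every symmetric system on this set is allowed. For $m\le l$, the condition $mS(l)\ge1$ is thus necessary and sufficient for error at most $1/4$, up to universal factors in $l$ and $m$. In this range, it characterizes the problem of Refs. 8 and 9 for every centrally symmetric convex set of Gaussian means, without logarithmic losses.

## 3 Examples

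We first verify the two limits stated in Sec. 1. As $\lambda$ decreases to zero, $\mathcal E_\pi(\lambda)/\lambda$ decreases to $\|E_\pi\theta\|^2$. Hence $S(0+)$ is the squared distance from the origin to the convex hull of $\Theta$.

For the other limit, point masses give $S(\lambda)\le\inf_\Theta\|\theta\|^2$. Partition the bounded set $\Theta$ into $M$ sets of diameter at most $\delta$. Two independent draws lie in the same set with probability at least $1/M$, so
$$S(\lambda)\ge\inf_\Theta\|\theta\|^2-\delta^2/2-(\ln M)/\lambda .$$
Letting $\lambda\to\infty$ and then $\delta\to0$ gives the claim.

Suppose next that a group of orthogonal maps acts transitively on a finite set $\Theta$. The kernel $e^{\lambda\langle\theta,\theta'\rangle}$ is positive semidefinite, so the sum in Eq. (1) is convex in $\pi$. Averaging over the group shows that the uniform prior is optimal. Computing $S$ then requires only the distribution of the inner product of two random members of $\Theta$. Table 1 gives three cases.

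**Table 1** The function $S$ for systems with $k$ informative detectors, each with $|\theta_i|=a$. All other detectors have $\theta_i=0$.

| Prior knowledge | $S(\lambda)$ |
|---|---|
| There are $k$ detectors, each of unknown polarity | $\frac k\lambda\ln\cosh(\lambda a^2)$ |
| One of $M$ disjoint groups of $k$ detectors has $\theta_i=a$ | $\frac1\lambda\ln\big[1+(e^{\lambda ka^2}-1)/M\big]$ |
| One detector in each of $k$ disjoint groups of size $M$ has $\theta_i=a$ | $\frac k\lambda\ln\big[1+(e^{\lambda a^2}-1)/M\big]$ |

Compare the first two rows for symmetric systems, with $m=1$, $a=k^{-1/4}$, $M=2^k$ and $k\to\infty$. Both sets have $2^k$ members. All their members have the same Bayes error, which tends to zero.

In the first row, $S(\lambda)\to\lambda/2$. By Theorem 2.2, $O(\ln(1/\epsilon))$ examples give error at most $\epsilon$ for all large $k$. With so few examples, the polarity of any one detector can be guessed with probability only $1/2+o(1)$. Fusion succeeds here long before the distributions can be estimated, as anticipated in Ref. 1.

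In the second row, $6lS(6l)\le2^{-k/2}$ whenever $l\le\sqrt k/18$. By Eq. (11), every fuser then has worst-case error at least $1/2-o(1)$. The number of possible systems and their Bayes errors thus do not determine the training cost, whereas $S$ distinguishes the two cases.

## 4 Conclusions

We have bounded the error of trained fusion for independent detectors whose quality vector lies in an arbitrary given set. For binary detectors with $|\theta_i|$ bounded away from one, and for Gaussian sensors with identity covariance, the function $S$ determines the minimax error exponent up to constants and a constant factor in the training size. A weighted vote attains the upper bound. For these systems and the total-error criterion, this supplies lower bounds of the kind sought in Ref. 1. The proof also gives a general converse to the second-moment method in the two models.

Three questions remain open here. Our constants are not optimized, and they do not resolve a small excess over a substantial Bayes error. We do not know for which sets $\Theta$ comparable weights can be computed efficiently. Finally, independence is used in both bounds, and a corresponding quantity for dependent detectors is still to be found.
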